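# TRADING RANK FOR SMOOTHNESS IN THE EDGEWORTH EXPANSION FOR U-STATISTICS OF DEGREE TWO

Claude

*Autonomous unpublished manuscript*

Consider a nondegenerate $U$-statistic of degree 2 whose kernel has a finite second moment and whose projection $g$ has a finite fourth moment and characteristic function $f$. Let $k$ be the rank of the quadratic part on the orthogonal complement of $g$. For finite $k\ge3$, the Edgeworth expansion holds with remainder $o(N^{-1})$ if $s^k(1-|f(s)|)\to\infty$, and a positive lower bound in place of this limit does not suffice. The expansion is also proved for $k=1,2$ with exponents $2/3$ and $1$ in place of $k$, and for infinite rank with any exponent. For a fixed kernel and distribution, Cramér's condition suffices whatever the rank, but for $k=0$ no polynomial weakening of it does.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent observations with law $P_X$ on a measurable space $\mathcal X$. For a symmetric measurable kernel $h$ with $Eh(X_1,X_2)=0$, put

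$$U_N=\sum_{1\le i<j\le N}h(X_i,X_j),\qquad g(x)=Eh(x,X),\qquad \psi(x,y)=h(x,y)-g(x)-g(y).\tag{1.1}$$

Write $g_i=g(X_i)$, $\psi_{ij}=\psi(X_i,X_j)$ and $f(s)=Ee^{isg_1}$. We consider the nondegenerate case, scale $h$ so that $g_1$ has unit variance, and assume

$$Eg_1^2=1,\qquad Eg_1^4<\infty,\qquad \gamma=E\psi_{12}^2<\infty .\tag{1.2}$$

The variance of $U_N$ is $\sigma_N^2=N(N-1)^2+\frac12N(N-1)\gamma$. With $\beta_j=Eg_1^j$ and

$$\alpha_1=Eg_1g_2\psi_{12},\qquad \alpha_2=Eg_1^2g_2\psi_{12},\qquad \alpha_3=Eg_1g_2\psi_{13}\psi_{23},$$

set $\kappa_3=\beta_3+3\alpha_1$ and $\kappa_4=\beta_4-3+12\alpha_2+12\alpha_3$. In terms of the standard normal distribution function $\Phi$, the two-term Edgeworth expansion is

$$F_N(x)=\Phi(x)-\Phi'(x)\Big\{\frac{\kappa_3(x^2-1)}{6\sqrt N}+\frac{\kappa_4(x^3-3x)}{24N}+\frac{\kappa_3^2(x^5-10x^3+15x)}{72N}\Big\}.\tag{1.3}$$

The problem is to decide when

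$$\Delta_N=\sup_x|P(U_N\le\sigma_Nx)-F_N(x)|=o(N^{-1}).\tag{1.4}$$

The moments in (1.2) are needed merely to define $\sigma_N$ and $F_N$.

Callaert, Janssen and Veraverbeke (1980) obtained (1.4) under a hypothesis on a conditional characteristic function (c.f.). Bickel, Götze and van Zwet (1986) replaced this by three explicit assumptions. The first is Cramér's condition

$$\limsup_{s\to\infty}|f(s)|<1.\tag{1.5}$$

The second is $E|\psi_{12}|^r<\infty$ for some $r>2$. The third is that the operator $\Psi$ on $L^2(P_X)$ with kernel $\psi$ has more than $4+8/(r-2)$ nonzero eigenvalues. They left open whether the third assumption is needed.

Bentkus, Götze and van Zwet (1997) reached the remainder $O(N^{-1})$ without an eigenvalue assumption. They also showed that (1.4) can fail under Cramér's condition if the kernel varies with $N$. Bloznelis and Götze (2022), working with general symmetric statistics, obtained $O(N^{-1-\nu})$ for a small $\nu>0$. For $U_N$ they need Cramér's condition, moments of $g$ and $\psi$ of order above 4, and that $\psi$ is not of the form $b(x)g(y)+g(x)b(y)$. Optimal moment conditions for shorter expansions are given by Jing and Wang (2003) and Jing, Liu, Wang and Zhou (2026).

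Condition (1.5) excludes all purely discrete observations. For sums of independent variables it can be relaxed to a polynomial lower bound on $1-|f|$; see Angst and Poly (2017) and Bobkov (2018). We show that for $U$-statistics the permissible relaxation is governed by the number of eigenvalues, and that no moments beyond (1.2) are required.

Let $\Pi$ be the projection of $L^2(P_X)$ onto the orthogonal complement of $g$. Let $\mu_1,\mu_2,\dots$ be the nonzero eigenvalues of $\Pi\Psi\Pi$, repeated according to multiplicity and ordered by decreasing modulus. We call their number the *reduced rank*. Define

$$a_1=\tfrac23,\qquad a_2=1,\qquad a_k=k\quad(k\ge3).\tag{1.6}$$

Fix an integer $k\ge1$, a number $\delta>0$, a finite function $\chi_1$ on $[0,\infty)$ and a positive continuous function $\chi_2$ on $(0,\infty)$, with

$$\lim_{t\to\infty}\chi_1(t)=0,\qquad \lim_{s\to\infty}s^{a_k}\chi_2(s)=\infty .\tag{1.7}$$

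Our assumptions are

$$E[g_1^4;|g_1|\ge t]+E[\psi_{12}^2;|\psi_{12}|\ge t]\le\chi_1(t)\qquad(t\ge0),\tag{1.8}$$

$$\sum_{j_1<\dots<j_k}\mu_{j_1}^2\cdots\mu_{j_k}^2\ge\delta,\tag{1.9}$$

$$|f(s)|\le1-\chi_2(s)\qquad(s>0).\tag{1.10}$$

**THEOREM 1.1.** *Given $k,\delta,\chi_1,\chi_2$ as above, there is a sequence $\varepsilon_N\downarrow0$ such that $\Delta_N\le\varepsilon_NN^{-1}$ for all $N\ge2$ and all pairs $(h,P_X)$ satisfying (1.2) and (1.8)–(1.10).*

The hypotheses of Bickel, Götze and van Zwet (1986) keep five eigenvalues of $\Psi$ away from zero. Since $\Psi-\Pi\Psi\Pi$ has rank at most 2, they keep $\mu_3$ away from zero. Their Theorem 1.1, including its uniformity, is therefore contained in the case $k=3$. For $k=1$, (1.9) is the structural condition of Bloznelis and Götze (2022). For a single pair $(h,P_X)$ we may take $\chi_2=1-|f|$.

**COROLLARY 1.1.** *Let $(h,P_X)$ be fixed and satisfy (1.2). If the reduced rank is at least $k\ge1$ and*

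$$\lim_{s\to\infty}s^{a_k}(1-|f(s)|)=\infty,\tag{1.11}$$

*then (1.4) holds. If $\Psi$ has infinite rank, it suffices that $1-|f(s)|\ge s^{-a}$ for some $a$ and all large $s$.*

The same proof answers the question about the eigenvalue assumption for fixed kernels. By the counterexample mentioned above, this result cannot be made uniform in the manner of Theorem 1.1.

**THEOREM 1.2.** *If $(h,P_X)$ is fixed and satisfies (1.2) and (1.5), then (1.4) holds.*

Condition (1.11) is sharp for every $k\ge3$, and in reduced rank zero no polynomial condition can replace (1.5).

**THEOREM 1.3.** (i) *For every $k\ge2$ there is a fixed pair $(h,P_X)$ of reduced rank $k$, with $\mathcal X$ finite, such that $\liminf_{s\to\infty}s^k(1-|f(s)|)>0$ and $\limsup N\Delta_N>0$.*

(ii) *There is a fixed pair of reduced rank $0$, with $h$ bounded, such that $\liminf_{s\to\infty}(\log s)^8(1-|f(s)|)>0$ and $\limsup N\Delta_N=\infty$.*

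We do not claim that the exponents $a_1$ and $a_2$ are optimal.

Sections 2 and 3 treat bounded and large frequencies and together prove Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3, and Section 5 applies the results to discrete data. The Appendix contains the two inequalities on which the proof rests.

Several ingredients have earlier sources. Differencing the kernel goes back to Götze (1979), and expressing nondegeneracy through random determinants to Bentkus and Götze (1999). The separation of the peaks of a c.f. is central both to the latter paper and to Bloznelis and Götze (2022). Bounding the high-order Hoeffding components by differences follows van Zwet (1984) and Bentkus, Götze and van Zwet (1997). Its use in Lemma A.1 is in the spirit of the noise sensitivity of Benjamini, Kalai and Schramm (1999). Splitting a statistic into terms that each omit a block of observations is a familiar device, used for instance by Liu, Liu, Shao, Shi and Xu (2026).

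## 2. The c.f. on a bounded interval

Theorem 1.1 says that $N\Delta_N\to0$ along every sequence of pairs $(h,P_X)$, depending on $N$, that satisfy its assumptions. Fix such a sequence. Theorem 1.2 is treated simultaneously as the case $k=0$. In that case the pair is constant, (1.9) is dropped, and $\chi_2=1-|f|$.

Throughout, $N$ is large and $c,C$ are positive constants independent of $N$. We write $\|\cdot\|$ for the norm of $L^2(P_X)$, which we may take to be separable. For a real measurable function $v$ define

$$D(v)^2=1-|Ee^{iv(X)}|^2=\tfrac12E|e^{i(v(X_1)-v(X_2))}-1|^2 .$$

If $v$ is random, it is held fixed in this expectation. The second expression shows that

$$D(-v)=D(v),\qquad D(v+w)\le D(v)+D(w),\qquad D(v)\le\min(1,\|v\|).\tag{2.1}$$

We first truncate the kernel. Put $L(x)=\|\psi(\cdot,x)\|$. By (1.8), $L^2(X)$ is uniformly integrable, so

$$\eta_N=N^{-1/2}+\{E[L^2(X);L(X)>\sqrt N]\}^{1/4}\to0.$$

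The set $\mathcal X_0=\{L>\eta_NN\}$ satisfies

$$P_X(\mathcal X_0)=o(N^{-2}),\qquad E[L(X);X\in\mathcal X_0]=o(N^{-1}).\tag{2.2}$$

Let $\bar\psi(x,y)=0$ if $x$ or $y$ lies in $\mathcal X_0$, and $\bar\psi=\psi$ otherwise. For $A\subset\{1,\dots,N\}$ define

$$S_A=\sum_{j\in A}g_j,\quad Z_A=\sum_{j\in A}\bar\psi(\cdot,X_j),\quad Y_A=\frac{Z_A}{N-1},\quad Q_A=\frac1{N-1}\sum_{\substack{i<j\\ i,j\in A}}\bar\psi(X_i,X_j).$$

Let $Q_A^\circ$ be $Q_A$ with $\psi$ in place of $\bar\psi$. We omit the subscript when $A=\{1,\dots,N\}$, and put $T=S+Q$ and $G_N(y)=F_N((N-1)y/\sigma_N)$. By (2.2), $T=U_N/(N-1)$ outside an event of probability $o(N^{-1})$. Hence

$$\Delta_N=\sup_y|P(T\le y)-G_N(y)|+o(N^{-1}).\tag{2.3}$$

Since $E\psi(\cdot,X)=0$, we also have

$$\|\bar\psi(\cdot,x)\|\le\min(L(x),\eta_NN),\qquad \|E\bar\psi(\cdot,X)\|=o(N^{-1}),\qquad E\|Z_A\|^2\le C|A|.\tag{2.4}$$

We use the following inequality of Pinelis (1994, Theorem 3.4). For independent centered elements $\xi_j$ of a Hilbert space with $\|\xi_j\|\le a$ and $\sum E\|\xi_j\|^2\le b^2$,

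$$P\Big(\Big\|\sum\xi_j\Big\|\ge x\Big)\le2\Big(\frac{eb^2}{ax}\Big)^{x/a}.\tag{2.5}$$

Together with (2.4) it gives, for any fixed $\varepsilon,p>0$,

$$\max_AP(\|Y_A\|>\varepsilon)=O(N^{-p}).\tag{2.6}$$

Next,

$$\max_AE(Q_A-Q_A^\circ)^2\to0,\qquad\text{and the variables }Q_A^2\text{ are uniformly integrable.}\tag{2.7}$$

Indeed, $\psi-\bar\psi$ has $L^2$-norm $o(1)$, and its conditional mean given one argument has norm $o(N^{-1})$. The variance formula for $U$-statistics gives the first claim. For the second, use (1.8) to write $\psi$ as a degenerate kernel of arbitrarily small $L^2$-norm plus a bounded degenerate kernel. The contribution of the latter to $Q_A^\circ$ has a bounded fourth moment.

Divide $\{1,\dots,N\}$ into five nearly equal blocks $A_1,\dots,A_5$. Then

$$Q=\sum_{i<j}Q_{A_i\cup A_j}-3\sum_iQ_{A_i}.\tag{2.8}$$

Fix $s_0>0$. By (1.2), (1.8) and (1.10), $D(sg)\ge2c|s|$ for $|s|\le s_0$. So $D(s(g+\tau Y))\ge c|s|$ when $\|Y\|\le c$ and $0\le\tau\le1$. If $W$ depends on at most four of the blocks, Lemma A.1 applied to the remaining block yields

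$$|EWe^{is(S+\tau Q)}|\le C(1+\sqrt N|s|)^{-3}E|W|+CE[|W|;\|Y\|>c],\qquad|s|\le s_0.\tag{2.9}$$

**LEMMA 2.1.** *Let $\phi_N^*$ be the Fourier–Stieltjes transform of $G_N$. For every fixed $s_0$,*

$$\int_{-s_0}^{s_0}\frac{|Ee^{isT}-\phi_N^*(s)|}{|s|}\,ds=o(N^{-1}).$$

**PROOF.** Put $t=\sqrt Ns$. Write $r_N\approx r_N'$ if $N(r_N-r_N')\to0$ for each fixed $t$ and $N|r_N-r_N'|\le C\min(|t|,|t|^{-1})$ for $|s|\le s_0$. By dominated convergence it suffices to prove $Ee^{isT}\approx\phi_N^*(s)$.

We have $|f(s)|\le e^{-cs^2}$ for $|s|\le s_0$, and $g_1^4$ is uniformly integrable. The classical expansion of $\log f$ therefore gives

$$Ee^{isS}\approx e^{-t^2/2}\Big\{1-\frac{i\beta_3t^3}{6\sqrt N}+\frac{(\beta_4-3)t^4}{24N}-\frac{\beta_3^2t^6}{72N}\Big\}.\tag{2.10}$$

Let $w_j=e^{isg_j}$. In $L^2$ we have $w_j=1+isg_j-\frac12s^2g_j^2+o(s^2)$ as $s\to0$, and the error is $O(s^2)$ for all $s$. As $\psi$ is degenerate,

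$$Ew_1w_2\psi_{12}=-\alpha_1s^2-i\alpha_2s^3+o(s^3),$$

with error $O(|s|^3)$ throughout $|s|\le s_0$. Moreover $|E(w_2\psi_{12}\mid X_1)|\le|s|L(X_1)$. Inclusion–exclusion and (2.2) give

$$|Ew_1w_2(\psi-\bar\psi)(X_1,X_2)|\le2|s|E[L(X);X\in\mathcal X_0]+\gamma^{1/2}P_X(\mathcal X_0)=o(|s|N^{-1}+N^{-2}).$$

Since $EQe^{isS}=\frac12Nf^{N-2}(s)Ew_1w_2\bar\psi(X_1,X_2)$, it follows that

$$isEQe^{isS}\approx e^{-t^2/2}\Big\{-\frac{i\alpha_1t^3}{2\sqrt N}+\frac{\alpha_2t^4}{2N}-\frac{\alpha_1\beta_3t^6}{12N}\Big\}.\tag{2.11}$$

What remains of $Ee^{isT}$ is

$$r_N=-s^2\int_0^1(1-\tau)EQ^2e^{is(S+\tau Q)}\,d\tau .$$

By (2.8), $Q^2$ is a fixed linear combination of products $W=Q_AQ_{A'}$ to which (2.9) applies. The Cauchy–Schwarz inequality, (2.4) and (2.6) show that

$$E[Q_A^2;\|Y\|>c]\le N^2E[\psi_{12}^2;\|Y\|>c]\le N^2\gamma P(\|Y_{\{3,\dots,N\}}\|>c/2)=O(N^{-2}).$$

Thus $N|r_N|\le Ct^2(1+|t|)^{-3}$.

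For fixed $t$, (2.7) lets us replace $EQ^2e^{is(S+\tau Q)}$, with error $o(1)$, by $E(Q^\circ)^2e^{isS}$. This equals

$$\frac{\binom N2f^{N-2}Ew_1w_2\psi_{12}^2+6\binom N3f^{N-3}Ew_1w_2w_3\psi_{13}\psi_{23}+6\binom N4f^{N-4}(Ew_1w_2\psi_{12})^2}{(N-1)^2},$$

which is $e^{-t^2/2}(\gamma/2-\alpha_3t^2+\alpha_1^2t^4/4)+o(1)$. Hence

$$r_N\approx N^{-1}e^{-t^2/2}\{-\gamma t^2/4+\alpha_3t^4/2-\alpha_1^2t^6/8\}.\tag{2.12}$$

The right-hand sides of (2.10)–(2.12) add up to

$$e^{-t^2/2}\Big\{1-\frac{i\kappa_3t^3}{6\sqrt N}+\frac{\kappa_4t^4}{24N}-\frac{\kappa_3^2t^6}{72N}-\frac{\gamma t^2}{4N}\Big\}.$$

This is $\approx\phi_N^*(s)$, because $\phi_N^*(s)$ is the transform of $F_N$ at $t\{1+\gamma/(2N-2)\}^{1/2}$. $\square$

## 3. The contribution of large frequencies

Choose a probability density whose c.f. $\zeta$ is smooth and supported in $[-1,1]$, and fix $M\ge1$. We have $|G_N'|\le CN^{-1/2}$. The smoothing inequality [Bhattacharya and Rao (1986), Lemma 12.1] and (2.3) therefore give

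$$\Delta_N\le\frac1\pi\sup_y\Big|\int e^{-isy}\{Ee^{isT}-\phi_N^*(s)\}\,\zeta\Big(\frac s{M\sqrt N}\Big)\frac{ds}s\Big|+\frac{C_0}{MN}+o(N^{-1}),\tag{3.1}$$

where $C_0$ does not depend on $M$.

Let $\omega$ be a smooth even function with $1_{[-1,1]}\le\omega\le1_{[-2,2]}$. For a large constant $R_0$, let $R$ run through the $O(\log N)$ numbers $2R_0,4R_0,\dots$ not exceeding $2M\sqrt N$. Define

$$K_R(x)=\int e^{isx}\{\omega(s/R)-\omega(2s/R)\}\,\zeta\Big(\frac s{M\sqrt N}\Big)\frac{ds}s .$$

The integrand vanishes unless $R/2\le|s|\le2R$. Integration by parts gives $|K_R(x)|\le C(1+R|x|)^{-4}$.

Lemma 2.1 disposes of the part of (3.1) carrying the weight $\omega(s/R_0)$. The contribution of $\phi_N^*$ over $|s|\ge R_0$ is exponentially small. Letting $R_0\to\infty$ and then $M\to\infty$, we see that Theorems 1.1 and 1.2 follow from the next lemma.

**LEMMA 3.1.** *Under the assumptions of either theorem, for every fixed $M$,*

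$$\lim_{R_0\to\infty}\ \limsup_{N\to\infty}\ N\sum_R\sup_y|EK_R(T-y)|=0.$$

**PROOF.** Constants may now depend on $M$, but not on $R_0$, $R$, $y$ or the number $\lambda$ introduced below. Put $m=\lfloor N/R\rfloor\ge c\sqrt N$.

*Localization.* We first show that

$$\sum_R\sup_yE\big[|K_R(T-y)|;\,|S-y|>\sqrt m\big]=o(N^{-1}).\tag{3.2}$$

If $|T-y|>\sqrt m/2$, then $|K_R(T-y)|\le CN^{-2}$. Otherwise $|Q|>\sqrt m/2$ on the event in (3.2), so $|Q_A|>\sqrt m/50$ for one of the sets $A$ in (2.8). Let $W$ be the indicator of this last event. By (2.7), $EW=o(1/m)$ uniformly in $R$.

Esseen's (1968) inequality states that a finite measure $\nu$ on $\mathbb R^d$ gives every ball of radius $\varrho$ a mass of at most

$$C_d\,\varrho^d\int_{|\theta|\le1/\varrho}|\hat\nu(\theta)|\,d\theta.\tag{3.3}$$

With (2.9) and (2.6), it gives $\sup_xE[W;|T-x|\le1]\le CN^{-1/2}EW+CN^{-2}$. Hence $EW|K_R(T-y)|=o(RN^{-3/2})+O(N^{-2})$. Summing over $R$ proves (3.2).

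We may thus insert the factor $\omega((S-y)/\sqrt m)$. By (A.2) of Lemma A.1,

$$\Big|EK_R(T-y)\,\omega\Big(\frac{S-y}{\sqrt m}\Big)\Big|\le C\sum_{\lambda=1,2,4,\dots}\lambda^{-2k-11}\,\frac1R\int_{R/2}^{2R}P(\mathcal E_s)\,ds+Ce^{-m},\tag{3.4}$$

where

$$\mathcal E_s=\{|S-y|\le\lambda\sqrt m,\ D(s(g+Y))\le\lambda/\sqrt m\}.$$

*Reduction to a counting problem.* Let $J=4k+9$ and $R_0\ge2J$. Put

$$r_N=\begin{cases}N^{1/3},&k=0,2,\\ N^{3/8},&k=1,\\ \infty,&k\ge3,\end{cases}\qquad r=\min(R,r_N),\qquad n=\Big\lfloor\frac{Nr^2}{2JR^2}\Big\rfloor .$$

For large $N$ we have $r\ge R_0$ and $r^2\ge2JR$. Thus $m\le n\le N/(2J)$ and $m/n\le CR/r^2$.

Choose disjoint sets $B_1,\dots,B_J$ of $n$ indices each in the first half of the sample, and define

$$u_j=n^{-1/2}(|S_{B_j}|+\|Z_{B_j}\|),\qquad\Lambda=\lambda+\min_{j\ge2}u_j .$$

The $u_j$ are independent with $Eu_j^2\le C$, and $(\min_{j\ge2}u_j)^{2J-2}\le\prod_{j\ge2}u_j^2$. Therefore

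$$E\Lambda^{8k+16}\le C\lambda^{8k+16}.\tag{3.5}$$

By exchangeability, $P(\mathcal E_s)\le JP(\mathcal E_s,\,u_1\le\Lambda)$. Put $S_0=S-S_{B_1}$, $Y_0=Y-Y_{B_1}$ and $\rho=2\Lambda r/\sqrt N$. On the event $\mathcal E_s\cap\{u_1\le\Lambda\}$ we have $|S_0-y|\le2\Lambda\sqrt n$, and by (2.1) the point $s$ belongs to

$$\mathcal S=\{s\in[R/2,2R]:D(s(g+Y_0))\le\rho\}.$$

If $\mathcal S$ is empty, put $\ell=\infty$. Otherwise let $\ell$ be the least $l\ge1$ with $D(l(g+Y_0))\le2\rho$, so that

$$\ell\le2R,\qquad D(\ell g)\le2\rho+\ell\|Y_0\|.\tag{3.6}$$

By (2.1), two points of $\mathcal S$ differ by less than 1 or by at least $\ell$. So $\mathcal S$ is covered by at most $4R/\ell$ unit intervals.

None of $\Lambda,S_0,Y_0,\mathcal S,\ell$ depends on the observations in $B_1$. Condition on the other observations and apply Lemma A.2 to each covering interval, with $v=g+Y_0$. The event $\|Y_0\|>\varepsilon_0$ is handled by (2.6). We obtain

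$$\frac1R\int_{R/2}^{2R}P(\mathcal E_s)\,ds\le C\lambda^{2k+10}N^{-1/2}(R/r^2)^{k/2}E^*\ell^{-1}+CN^{-2},\tag{3.7}$$

where $E^*$ denotes integration with respect to the finite measure given by

$$E^*F=\lambda^{-2k-10}(N/n)^{1/2}E[F\Lambda^{2k+3};\,|S_0-y|\le2\Lambda\sqrt n].$$

In view of (3.2), (3.4) and (3.7), it remains to prove that

$$\lim_{R_0\to\infty}\limsup_{N\to\infty}\sum_Rb_R=0,\qquad b_R=\sqrt N(R/r^2)^{k/2}\sup_{y,\lambda}E^*\ell^{-1}.\tag{3.8}$$

We need moment bounds under $E^*$. Suppose $F\ge0$ does not depend on the third quarter of the sample, or does not depend on the fourth. Integrating first over that quarter and using the Berry–Esseen theorem gives $E^*F\le C\lambda^{-2k-10}EF\Lambda^{2k+4}$. Split $Y_0$ into its parts from the first half, the third quarter and the fourth quarter. Hölder's inequality and (3.5) then give, for any continuous seminorm $\|\cdot\|'$,

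$$E^*\Lambda^6\le C,\qquad E^*(\|Y_0\|')^{3/2}\le C\max_A\{E(\|Y_A\|')^2\}^{3/4}.\tag{3.9}$$

In particular, $u=\sqrt N\|Y_0\|$ satisfies $E^*u^{3/2}\le C$.

For $k\ge1$ write $a=a_k$ and

$$\varepsilon=\sup_{l\ge1}\,\{l^a\chi_2(l)\}^{-1/2}\min(1,l/R_0)^{1/6}.$$

By (1.7), $\varepsilon\to0$ as $R_0\to\infty$, and we assume $\varepsilon\le1$. Put $x=r/\ell$ and $z=r^{1+a/2}/\sqrt N$. Since $D(\ell g)^2\ge\chi_2(\ell)$ and $r\ge R_0$, (3.6) implies

$$x^{a/2}\min(1,1/x)^{1/6}\le\varepsilon z(4\Lambda+u/x)\qquad\text{whenever }x>0.\tag{3.10}$$

If $r=R$, then either $x=0$ or $x\ge\frac12$.

*The case $k\ge3$.* Here $r=R$ and $b_R=z^{-1}\sup E^*x$. From (3.10), $x^{4/3}\le C\varepsilon z(\Lambda+u)$. Using this directly, and also through $x\le2x^2$, we get from (3.9)

$$E^*x\le C\min\{(\varepsilon z)^{3/4},(\varepsilon z)^{3/2}\}.$$

As $z$ runs through a geometric progression,

$$\sum_Rb_R\le C\varepsilon\sum_R\min\{(\varepsilon z)^{-1/4},(\varepsilon z)^{1/2}\}\le C\varepsilon .$$

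*The cases $k=1,2$.* Now $z\le1$, with equality when $r=r_N$. By (3.10),

$$x\le C\{(\varepsilon z\Lambda)^6+\varepsilon zu\}\quad\text{if }x\ge\tfrac12,\qquad x^{3/2}\le C\varepsilon(\Lambda+u)\quad\text{if }x<\tfrac12 .$$

For $R\le r_N$ this gives $E^*x\le C\varepsilon z$, so $b_R\le C\varepsilon R^{(a-k)/2}$, where $a<k$. For $R>r_N$ it gives $E^*x\le C\varepsilon^{2/3}$. Since $r_N^{k+1}=N^{(k+2)/4}$, we then have $b_R\le C\varepsilon^{2/3}(R/\sqrt N)^{k/2}$. Altogether $\sum b_R\le C\varepsilon^{2/3}$.

*The case $k=0$.* The pair is fixed, and by (1.5) there is $c_0\in(0,1]$ with $D(sg)\ge c_0$ for $s\ge1$. Let $P_d$ project onto the first $d$ vectors of an orthonormal basis of $L^2(P_X)$, and put

$$\|w\|_d^2=d^{-2}\|w\|^2+\|w-P_dw\|^2 .$$

By dominated convergence, $\delta_d^2=E\|\psi(\cdot,X)\|_d^2\to0$ as $d\to\infty$.

Fix $d$. For all sufficiently large $s$, we have $D(sg+w)\ge c_0/3$ on the compact set $\{w:w=P_dw,\ \|w\|\le d\}$. Otherwise there would be two violating pairs $(s,w)$ and $(s',w')$ with $s'-s\ge1$ and $\|w-w'\|<c_0/3$, and (2.1) would give $D((s'-s)g)<c_0$. Consequently, for $R_0$ large enough,

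$$D(sg+w)>c_0/8\qquad\text{whenever }s\ge R_0\text{ and }\|w\|_d\le c_0/8.\tag{3.11}$$

If $\rho\ge c_0/8$, then $\ell^{-1}\le1\le C\Lambda^6/N$. If $\rho<c_0/8$ and $\ell<\infty$, then (3.6) gives $\ell^{-1}\le C\|Y_0\|$, while (3.11) at a point of $\mathcal S$ gives $2R\|Y_0\|_d>c_0/8$. With $u'=\sqrt N\|Y_0\|_d$, we therefore always have

$$\sqrt N\,\ell^{-1}\le C\Lambda^6N^{-1/2}+C(R/\sqrt N)^{1/2}\,u\sqrt{u'}.$$

By (2.4), $\max_ANE\|Y_A\|_d^2\le\delta_d^2+o(1)$. So (3.9) and Hölder's inequality give $E^*u\sqrt{u'}\le C\delta_d^{1/2}+o(1)$, with $C$ independent of $d$. Thus $\limsup_N\sum b_R\le C\delta_d^{1/2}$ for large $R_0$. As $d$ is arbitrary, (3.8) holds in this case too. $\square$

## 4. The smoothness assumption

We now prove Theorem 1.3. Both kernels are bounded, so we take $T=U_N/(N-1)$ without truncation. Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$.

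**PROOF OF (i).** Let $X=(\xi_0,\dots,\xi_k)$ consist of independent symmetric signs. For an irrational $\alpha\in(0,1)$ and $b=\sqrt{1+\alpha^2}$, put

$$g=\frac{\xi_0+\alpha\xi_1}b,\qquad e_1=\frac{\xi_1-\alpha\xi_0}b,\qquad e_j=\xi_j\ \ (2\le j\le k),\qquad \psi(x,y)=\sum_{j=1}^ke_j(x)e_j(y).$$

The reduced rank is $k$. Since $f(\pi bt)=\cos(\pi t)\cos(\pi\alpha t)$,

$$1-|f(\pi bt)|\ge c(\langle t\rangle^2+\langle\alpha t\rangle^2)\ge c\langle q\alpha\rangle^2,\tag{4.1}$$

where $q$ is the integer nearest to $t$.

Choose $\alpha$ so that its $(j+1)$st partial quotient is $\lceil q_j^{k/2-1}\rceil$, where $q_j$ is the denominator of the $j$th convergent. Then $q_{j+1}\asymp q_j^{k/2}$, and so

$$0<\liminf_{q\to\infty}q^{k/2}\langle q\alpha\rangle<\infty.$$

By (4.1), $f$ satisfies the asserted bound.

Take integers $p,q\to\infty$ with $|p-q\alpha|\le Cq^{-k/2}$, and put

$$N=q^{k+2},\qquad s=2\pi(q+p\alpha)/b,\qquad d=2\pi(p-q\alpha)/b.$$

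Then $s\asymp q$, $|d|\sqrt N\le Cs$, and $sg+de_1=2\pi(q\xi_0+p\xi_1)$. With $W_0=S/\sqrt N$ and $W_j=N^{-1/2}\sum_ie_j(X_i)$, it follows that $e^{isS}=e^{-id\sqrt NW_1}$. Also $Q=\sum_jQ^{(j)}$, where $Q^{(j)}$ has kernel $e_j(x)e_j(y)$ and

$$E|Q^{(j)}-(W_j^2-1)/2|=O(N^{-1/2}).$$

By independence,

$$Ee^{isT-W_0^2/2}=Ee^{-W_0^2/2-id\sqrt NW_1+isQ^{(1)}}\prod_{j=2}^kEe^{isQ^{(j)}}.\tag{4.2}$$

In each factor replace $Q^{(j)}$ by $(W_j^2-1)/2$. Then replace the normalized sums of signs, one at a time, by standard normal variables. The total error in each factor is $O(s/\sqrt N)$. For the second replacement this holds because the integrands have gradient $O(s(1+|w|))$, while the distribution functions differ by at most $CN^{-1/2}(1+|w|)^{-3}$ [Petrov (1975), Chapter V].

For a standard normal $W$,

$$|Ee^{ivW+isW^2/2}|=(1+s^2)^{-1/4}\exp\{-v^2/(2+2s^2)\}.$$

Since $s/\sqrt N\asymp s^{-k/2}=o(s^{-1/2})$, each factor in (4.2) has modulus at least $cs^{-1/2}$.

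Let $F(y)=e^{isy-y^2/(2N)}$. Then $EF(T)$ differs from (4.2) by $O(N^{-1/2})$, so $|EF(T)|\ge cs/\sqrt N$. On the other hand, integration by parts gives $\int F\,dG_N=O(N^{-1/2})$, and $F$ has total variation $O(s\sqrt N)$. Hence $\Delta_N\ge c/N$ along this sequence. $\square$

The lower bound used only that $\liminf q^{k/2}\langle q\alpha\rangle<\infty$. By (4.1), this holds whenever $s^k(1-|f(s)|)$ does not tend to infinity. So within this family, for $k\ge3$ and every irrational $\alpha\in(0,1)$, condition (1.11) is necessary as well as sufficient for (1.4).

**PROOF OF (ii).** We repeat, on infinitely many scales, the mechanism of the counterexample of Götze and van Zwet [see Bloznelis and Götze (2022), Example 1].

Choose integers $2=q_0<q_1<\cdots$ such that $q_{j-1}^5$ divides $q_j$ and $\tau_j=(\log q_j)^{-2}\le q_{j-1}^{-5}$. Let $X=(b,V_1,V_2,\dots)$ have independent coordinates. Here $b$ is uniform on $[-\frac12,\frac12]$, and $V_j$ is uniform on the multiples of $1/q_j$ in $[0,q_{j-1}^{-5})$. The bounded variable

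$$\Gamma=\sum_{j\ge1}\big(V_j+q_{j+1}^{-1}\lfloor q_{j+1}\tau_jb/q_j\rfloor\big)$$

satisfies

$$q_j\Gamma\equiv\tau_jb+O(q_j^{-4})\pmod1.\tag{4.3}$$

Let $\sigma^2$ be its variance. Put $g=(\Gamma-E\Gamma)/\sigma$ and $\psi(x,y)=g(x)b(y)+b(x)g(y)$. Then $\Pi\Psi\Pi=0$.

To bound $f$, let $q_j/2\le t\le q_{j+1}/2$ with $j$ large. Independence and the formula for the c.f. of a discrete uniform law give, for every $i$,

$$D(2\pi t\Gamma)\ge D(2\pi tV_i)\ge c\min\{1,\ q_{i-1}^{-5}\operatorname{dist}(t,q_i\mathbb Z)\}.\tag{4.4}$$

Fix a small $c_1>0$. If $t\ge c_1q_j^5$, then (4.4) with $i=j+1$ gives $D(2\pi t\Gamma)\ge c$. Otherwise write $t=lq_j+t'$ with $l$ an integer, $1\le l\le2c_1q_j^4$ and $|t'|\le q_j/2$. By (4.3) and (2.1),

$$D(2\pi t\Gamma)\ge c\min(1,l\tau_j)-Clq_j^{-4}-C|t'|\ge\tfrac12c\tau_j-C|t'|.$$

Also (4.4) with $i=j$ gives $D(2\pi t\Gamma)\ge c\min(1,\tau_j|t'|)$. Thus $D(2\pi t\Gamma)\ge c\tau_j^2$ in all cases, and $1-|f(s)|\ge c(\log s)^{-8}$ for large $s$.

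Now let $q=\sigma q_j$, $\tau=\tau_j$, $N=\lfloor(q/\tau)^2\rfloor$ and $N'=N-1$, so that $\tau\asymp(\log N)^{-2}$. With $B=\sum b(X_i)$ and $H=\sum g_ib(X_i)$,

$$T=S(1+B/N')-H/N'.$$

By (4.3), $qS=I+\tau(B-N')+o(1)$ uniformly, where $I$ takes values in a nonrandom translate of $\mathbb Z$. For $y=-\tau N'/q-EH/N'=-\sqrt N+O(1)$ this gives

$$q(T-y)=(I+o(1))(1+B/N')+\tau B^2/N'-q(H-EH)/N'.$$

By Hoeffding's inequality, $|B|$ and $|H-EH|$ are at most $\sqrt N(\log N)^{3/4}$ outside an event of probability $o(N^{-1})$. The last two terms are then $o(1)$. So if $q(T-y)$ lies in $[-1,1]$, it lies within $o(1)$ of that translate of $\mathbb Z$.

Consequently, some subinterval of $[y-1/q,y+1/q]$ of length $1/(2q)$ contains $T$ with probability $o(N^{-1})$. Its mass under $G_N$ is at least $c/(q\sqrt N)\ge c/(\tau N)$. Hence $N\Delta_N\to\infty$ along this sequence. $\square$

## 5. Discrete observations

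If $X$ is purely discrete, then $f$ is almost periodic and (1.5) fails. Corollary 1.1 nevertheless applies in many cases.

Suppose that (1.2) holds, that the reduced rank is at least 3, and that $g(X)$ has three atoms $y_0,y_1,y_2$. Put $\alpha=(y_2-y_0)/(y_1-y_0)$. Keeping only these atoms in the formula for $D(sg)^2$ gives a bound of the form (4.1). So (1.4) holds if $q^{3/2}\langle q\alpha\rangle\to\infty$. By the Borel–Cantelli lemma, this is true for almost every $\alpha$.

With infinitely many atoms an arithmetic hypothesis may be unnecessary. Consider Gini's mean difference, whose kernel is $|x-y|-E|X_1-X_2|$. Let $X$ be integer-valued with $EX^4<\infty$, and suppose that $p_j=P(X=j)$ satisfies

$$p_{j+1}\ge p_j^K>0\qquad(j\ge j_0)\tag{5.1}$$

for some $K\ge1$ and $j_0$. The Poisson, geometric and negative binomial laws all qualify. We need not normalize the kernel, as the conditions to be checked are unaffected by scaling.

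The second difference of $|x-y|$ in $x$ at $j$ is $2\cdot1_{\{y=j\}}$. Hence the second difference of $g$ at $j$ is $2p_j$. Likewise, the range of $\Psi$ contains the functions $1_{\{j\}}-p_j$ for $j>j_0$. These are linearly independent, so $\Psi$ has infinite rank.

Keeping only the pairs $\{j-1,j\}$ and $\{j,j+1\}$ in the formula for $D$, we obtain

$$D(sg)^2\ge2p_j\min(p_{j-1},p_{j+1})\sin^2(sp_j).$$

For large $s$, let $j$ be the first index after $j_0$ with $p_j\le1/s$. Then $p_{j-1}>1/s$, $p_j\ge s^{-K}$ and $p_{j+1}\ge s^{-K^2}$. So $1-|f(s)|$ exceeds a fixed negative power of $s$, and Corollary 1.1 yields (1.4). Here both the observations and the statistic are lattice-valued.

## APPENDIX

We keep the notation and assumptions of Section 2, and $\omega$ is the cutoff of Section 3. The proofs use nothing from Section 2 beyond (2.1)–(2.5). The first lemma bounds the c.f. of $T$ in terms of the random function $g+Y$.

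**LEMMA A.1.** *Fix $K>0$ and an integer $p\ge1$. Let $A$ consist of $m\ge N^{1/3}$ indices, and let $|s|m\le KN$ and $0\le\tau\le1$. If $W$ is an integrable function of the observations outside $A$, then*

$$|EWe^{is(S+\tau Q)}|\le CE\big[|W|\{1+\sqrt mD(s(g+\tau Y))\}^{-p}\big].\tag{A.1}$$

*Moreover, for every real $y$,*

$$\Big|E\,\omega\Big(\frac{S-y}{\sqrt m}\Big)e^{isT}\Big|\le CE\Big\{1+\frac{|S-y|}{\sqrt m}+\sqrt mD(s(g+Y))\Big\}^{-p}+Ce^{-m}.\tag{A.2}$$

**PROOF.** Let $H=\{|g|+L\le\sqrt m\}$, so that $P_X(H^c)\le C/m$. Put $A'=\{j\in A:X_j\in H\}$ and $m'=|A'|$. The event $m'<m/2$ is independent of $W$ and has probability at most $Ce^{-m}$. Since $D\le1$, it can be discarded in both inequalities.

Condition on $A'$ and on all $X_j$ with $j\notin A'$, and write $E'$ for the conditional expectation. Relabel $A'$ as $\{1,\dots,m'\}$. These observations are now independent with law $P_X(\cdot\mid H)$. Under this law, $g_j$ and $\bar\psi(\cdot,X_j)$ have norms at most $\sqrt m$, bounded second moments, and means of norm $O(m^{-1/2})$. By (2.5), for every fixed $l$,

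$$E'(|S_B|+\|Z_B\|)^l\le C_lm^{l/2}\qquad(B\subset A').\tag{A.3}$$

Put $\theta=s\tau/(N-1)=O(1/m)$ and $v=s(g+\tau Y)-\theta Z_{A'}$. The function $v$ is fixed by the conditioning. Up to a constant factor of modulus one, $e^{is(S+\tau Q)}$ equals $F_vV$, where

$$F_v=\prod_{j\le m'}e^{iv(X_j)},\qquad V=\exp\Big\{i\theta\sum_{i<j\le m'}\bar\psi(X_i,X_j)\Big\}.$$

We shall see that $V$ is concentrated on Hoeffding components of bounded order, and $F_v$ on components of order about $mD(v)^2$.

Let $\partial_j$ be the identity minus integration over $X_j$. We claim that

$$E'|\partial_1\cdots\partial_pV|^2\le Cm^{-p}.\tag{A.4}$$

Fix $X_{p+1},\dots,X_{m'}$. Write $Z'=Z_{\{p+1,\dots,m'\}}$ and $\eta_{ij}=e^{i\theta\bar\psi(X_i,X_j)}-1$. Up to a constant factor of modulus one,

$$V=\sum_{\mathcal G}\ \prod_{j\le p}e^{i\theta Z'(X_j)}\prod_{ij\in\mathcal G}\eta_{ij},$$

where $\mathcal G$ ranges over the graphs on $\{1,\dots,p\}$. Consider the mean square of $\partial_1\cdots\partial_p$ applied to one term. Each isolated vertex contributes a separate factor, which is at most $C\theta^2\|Z'\|^2$.

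For the other vertices we may drop the $\partial_j$, as they are orthogonal projections. A minimal set of edges covering these vertices consists of vertex-disjoint stars. Bound $|\eta_{ij}|$ by 2 on the remaining edges. Integrating over the leaves first, we see that a star with $l\ge1$ leaves contributes at most

$$C\theta^{2l}E'L^{2l}(X_1)\le C\theta^{2l}m^{l-1}\le Cm^{-l-1}.$$

Finally, $E'(\theta^2\|Z'\|^2)^l\le Cm^{-l}$ by (A.3). Every vertex thus supplies a factor $O(1/m)$, which proves (A.4).

Let $V=\sum_IV_I$ be the orthogonal Hoeffding decomposition, indexed by $I\subset A'$. By symmetry and (A.4),

$$\sum_I\binom{|I|}pE'|V_I|^2=\binom{m'}pE'|\partial_1\cdots\partial_pV|^2\le C.$$

Hence $\sum_{|I|>x}E'|V_I|^2\le C(1+x)^{-p}$ for $x\ge0$.

For any real function $w$, the component of $F_w$ indexed by $I$ has mean square $d^{|I|}(1-d)^{m'-|I|}$, where

$$d=1-|E'e^{iw(X_1)}|^2\ge D(w)^2-C/m.$$

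By the binomial Chernoff bound, the components with $|I|\le m'd/2$ have total mean square at most $e^{-m'd/8}$. Split $E'F_wV=\sum_IE'(F_w)_IV_I$ at $|I|=m'd/2$. The Cauchy–Schwarz inequality gives

$$|E'F_wV|\le e^{-m'd/16}+C(1+m'd)^{-p/2}\le C\{1+\sqrt mD(w)\}^{-p}.\tag{A.5}$$

By (A.3), with conditional probability at least $\frac12$ we have $|S_{A'}|+\|Z_{A'}\|\le C\sqrt m$. On this event, $\sqrt mD(v)$ and $\sqrt mD(s(g+\tau Y))$ differ by at most $C$. So (A.5) with $w=v$ implies (A.1).

For (A.2), take $\tau=1$ and write $\omega$ as the Fourier integral of a rapidly decreasing function. The frequency $x$ changes $v$ into $w=v+xg/\sqrt m$, and

$$1+\sqrt mD(v)\le(1+|x|)(1+\sqrt mD(w)).$$

By (A.5), the conditional version of the left side of (A.2) is at most $C\{1+\sqrt mD(v)\}^{-p}$. By (A.3) and the compact support of $\omega$, it is also at most $C\{1+|S-S_{A'}-y|/\sqrt m\}^{-p}$. Take the smaller of these bounds and use the same event of conditional probability at least $\frac12$. This gives (A.2). $\square$

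The second lemma is a joint concentration inequality. It is the only place where the eigenvalues enter.

**LEMMA A.2.** *Assume (1.9), or let $k=0$. Fix $M$, and let $2\le R\le2M\sqrt N$ and $m=\lfloor N/R\rfloor\le n\le N$. There are constants $\varepsilon_0,C>0$, independent of $N$, $R$ and $n$, with the following property. If $|B|=n$, $\|v-g\|\le\varepsilon_0$, $\Lambda\ge1$, $y\in\mathbb R$, and $I\subset[R/2,2R]$ is an interval of length at most 1, then*

$$\int_IP\Big(|S_B-y|\le\Lambda\sqrt m,\ \|Z_B\|\le\Lambda\sqrt n,\ D(s(v+Y_B))\le\frac\Lambda{\sqrt m}\Big)ds\le\frac{C\Lambda^{2k+3}}{\sqrt n}\Big(\frac mn\Big)^{k/2}.\tag{A.6}$$

**PROOF.** For $\mathbf x=(x_0,x_0',\dots,x_k,x_k')$ and a function $w$, let

$$\nabla w=(w(x_i)-w(x_i'))_{0\le i\le k}\in\mathbb R^{k+1}.$$

Define $\nabla^*$ in the same way from a second tuple $\mathbf x^*$, and let all coordinates be independent with law $P_X$. Consider the matrix

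$$\mathcal M=\begin{pmatrix}\nabla\nabla^*\psi&\nabla g\\(\nabla^*g)^{\mathsf T}&0\end{pmatrix},$$

where $\nabla$ and $\nabla^*$ act on the first and second arguments of $\psi$.

Let $e_0=g$, and let $e_1,e_2,\dots$ be orthonormal eigenfunctions belonging to $\mu_1,\mu_2,\dots$. All these functions are centered and mutually orthogonal. For $0=j_0<j_1<\dots<j_k$, the variables

$$\Theta_{\mathbf j}=\prod_{i=0}^k(\nabla e_{j_i})_i(\nabla^*e_{j_i})_i$$

are orthogonal, with mean square $4^{k+1}$. Each term of $\det\mathcal M$ is a product of independent entries. Hence $E\,\Theta_{\mathbf j}\det\mathcal M$ is the determinant with upper left block $(4\int e_{j_i}\Psi e_{j_l}\,dP_X)_{i,l}$, both borders equal to $(2,0,\dots,0)$, and corner entry 0. Its value is $-4^{k+1}\mu_{j_1}\cdots\mu_{j_k}$.

Bessel's inequality and (1.9) now give $E(\det\mathcal M)^2\ge c$. For $k=0$ this holds with the empty product. By (1.8) and the independence just noted, $(\det\mathcal M)^2$ is uniformly integrable. So with probability at least $c$,

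$$|\det\mathcal M|\ge c\quad\text{and all entries of }\mathcal M\text{ are at most }C\text{ in modulus.}\tag{A.7}$$

By (2.2) the same holds with $\bar\psi$ in place of $\psi$, and we make this replacement. By Fubini's theorem there is a set $\mathcal H$ of tuples $\mathbf x$, of probability at least $c$, for each of which (A.7) has conditional probability at least $c$.

Fix $\mathbf x\in\mathcal H$ and a vector $\mathbf a$ with $|\mathbf a-\nabla g|\le c_1$. If $c_1$ is small, replacing $\nabla g$ by $\mathbf a$ preserves (A.7) with other constants. In particular $c\le|\mathbf a|\le C$. Let $\pi_{\mathbf a}$ be the projection onto $\mathbf a^\perp\cong\mathbb R^k$, and put

$$\xi(x)=(\pi_{\mathbf a}\nabla\bar\psi(\cdot,x),\,g(x))\in\mathbb R^{k+1}.$$

Apply to the first $k+1$ rows an orthogonal transformation taking $\mathbf a$ to a coordinate axis. The modified determinant is then seen to be $\pm|\mathbf a|$ times the determinant of $k+1$ independent copies of $\xi(X_1)-\xi(X_2)$. With probability at least $c$, these copies form a bounded matrix with bounded inverse. Consequently

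$$1-|Ee^{i\theta\cdot\xi(X)}|^2=E\big[1-\cos\big(\theta\cdot(\xi(X_1)-\xi(X_2))\big)\big]\ge c|\theta|^2\qquad(|\theta|\le c).$$

By (3.3), for every ball $\mathcal B$ of radius $\varrho\ge1$,

$$P\{(\pi_{\mathbf a}\nabla Z_B,S_B)\in\mathcal B\}\le C(\varrho/\sqrt n)^{k+1}.\tag{A.8}$$

We turn to (A.6). If $\Lambda>\varepsilon_0\sqrt m$, its right side is at least $C\varepsilon_0^{2k+3}(m^3/n)^{(k+1)/2}\ge1$. So assume $\Lambda\le\varepsilon_0\sqrt m$.

Let $\mathcal E$ be the set of pairs ($s$, sample) whose measure is the left side of (A.6). The definition of $D$ gives

$$E\operatorname{dist}(\nabla w,2\pi\mathbb Z^{k+1})^2\le CD(w)^2,$$

and clearly $E|\nabla w|^2\le C\|w\|^2$. By Markov's inequality there is $C_1\ge1$, independent of $\varepsilon_0$, such that for each point of $\mathcal E$ the inequalities

$$\operatorname{dist}(s\nabla(v+Y_B),2\pi\mathbb Z^{k+1})\le\frac{C_1\Lambda}{\sqrt m},\qquad|\nabla Z_B|\le C_1\Lambda\sqrt n,\qquad|\nabla(v-g)|\le C_1\varepsilon_0\tag{A.9}$$

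hold on a subset of $\mathcal H$ carrying at least half its probability. By Fubini's theorem we can fix one $\mathbf x\in\mathcal H$ for which (A.9) holds on at least half of $\mathcal E$. It suffices to bound the measure of this part.

Take $\varepsilon_0=c_1/(4C_1)$. Write $\mathbf b=\nabla(v+Y_B)$, and let $\mathbf z$ be a nearest lattice point in (A.9). Both $\mathbf b$ and $\mathbf z/s$ lie within $c_1$ of $\nabla g$. Since $R\sqrt n\le2MN$, the point $\mathbf z$ lies within $C\Lambda$ of $s_1\nabla v$ for a fixed $s_1\in I$. So at most $C\Lambda^{k+1}$ lattice points occur.

Fix one of them. For a given sample, the bound $|\mathbf b|\ge c$ confines $s$ to an interval of length $C\Lambda/\sqrt m$. If any such $s$ exists, then $|\pi_{\mathbf z}\mathbf b|\le C\Lambda/(R\sqrt m)$, and therefore

$$|\pi_{\mathbf z}\nabla Z_B+(N-1)\pi_{\mathbf z}\nabla v|\le C\Lambda\sqrt m .$$

By (A.8), this inequality and $|S_B-y|\le\Lambda\sqrt m$ hold together with probability at most $C(\Lambda\sqrt{m/n})^{k+1}$. The measure of $\mathcal E$ is thus at most

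$$C\Lambda^{k+1}\cdot\frac\Lambda{\sqrt m}\cdot\big(\Lambda\sqrt{m/n}\big)^{k+1},$$

which is (A.6). $\square$
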